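# $d$ ReLUs or One Norm: How Fast Hybrid Polynomial Networks Can Approximate a Generic ReLU Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An EUGen layer with identity feature activation computes polynomials of its input and of the input's norm, and such layers can be mixed with ordinary ReLU neurons. We study the best uniform error with which such a hybrid of degree $k$ can approximate a fixed ReLU layer on $[-1,1]^d$, as a function of the number $t$ of its non-polynomial units. Widths, weights and skip connections are unrestricted. Suppose that $d\ge2$ and that the target has generic biases, $N$ affine pieces, and a vertex inside the cube. For $1\le t<d$, the optimal error is $k^{-\Theta(1)}$ with ReLU neurons and $e^{-\Theta(\sqrt k)}$ with norms. **Exponential convergence begins at exactly $t=d$**, for both kinds of unit and for every width of the target. In fact, $d$ neurons give exponential convergence to every deep ReLU network with generic biases. For a layer, the exponential rate is optimal while $t<\log_2N$, and $O(\log N+d\log d)$ neurons give an exact representation. If the target has width $l\ge d^2\ge 9$ and every $d$ of its hyperplanes meet at an interior vertex, exact representation takes $\Theta(d\log l)$ neurons in two ReLU layers, but $\Omega(d^2\log l/\log d)$ in one. All rates are in $k$ for a fixed target, and no gain in running time is claimed.

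## 1 Introduction

Polynomials are attractive substitutes for the activations of fully connected feedforward layers (FFLs), because a polynomial in $\mathbf w^\top\mathbf x$ factors into features of $\mathbf w$ and features of $\mathbf x$. The EUGen layers of Kim et al. [1] are built on this observation. A layer of order $k$ estimates an FFL with a degree-$k$ activation without bias. For ReLU, the guarantee is a bias of order $k^{-1/2}$ [1, Theorem 3.4]. Classical approximation theory shows that polynomials can reach $1/k$ and no more.

Kim et al. use two devices to go beyond polynomials. Each EUGen layer may read the Euclidean norm of its input, and their models are *hybrids* that keep some standard neurons [1, Remark III]. They point out that limitations of polynomial networks need not apply to hybrids, but they do not quantify what either device gains.

We quantify both. Call a ReLU neuron or a use of the norm a *gate*. For a generic ReLU layer with $N$ affine pieces and a vertex inside the cube, the best error at degree $k$ is as follows.

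| Number of gates | ReLU gates | Norm gates |
|---|---|---|
| $t=0$ (classical) | $\Theta(1/k)$ | $\Theta(1/k)$ |
| $1\le t<d$ | $k^{-\Theta(1)}$ | $e^{-\Theta(\sqrt k)}$ |
| $d\le t<\log_2N$ | $e^{-\Theta(k)}$ | $e^{-\Theta(k)}$ |
| $t\ge C_0(\log N+d\log d)$ | $0$ for large $k$ | $0$ for large $k$ |

The threshold for exponential convergence is the input dimension. For instance, three ReLU neurons suffice for a generic ReLU network on a three-dimensional cube, however wide or deep. Two gates of either kind do not suffice even for $|x_1|+|x_2|+|x_3|$.

Our contributions are:

- A rule that shares $d$ ReLU gates among all neurons of a network with generic biases, with error $e^{-\Omega(k)}$ (Theorem 3.2).
- A construction in which one norm gives error $e^{-\Omega(\sqrt k)}$ for any ReLU layer (Theorem 3.3).
- The lower bounds in the table, for arbitrary weights and arbitrarily nested gates (Theorem 3.4). One of them extends Newman's lower bound for rational approximation to algebraic functions of $d$ variables with fewer than $2^d$ sheets.
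- Exact representations with logarithmically many gates (Theorem 3.5), and a separation between one and two ReLU layers that comes from group testing (Theorem 3.6).

Appendix A contains all proofs.

## 2 Related Work

The best degree-$k$ approximation of $|x|$ has error $\Theta(1/k)$ for polynomials (Bernstein [2]) and $e^{-\Theta(\sqrt k)}$ for rational functions (Newman [3]). Telgarsky [4] and Boullé et al. [5] used rational approximation to simulate ReLU networks. A recent successor of EUGens [6] replaces the activation by a rational function before linearizing it. These works treat each neuron separately. Our Theorem 3.3 combines Newman's approximants with the idea of extracting a division from a norm, which Akyürek et al. [7] used with layer normalization.

Goverse et al. [8] study networks with both ReLU and square activations, with total size as the resource. The number of ReLUs is a central cost in private inference, where it is reduced empirically [9, 10]. Counting only non-arithmetic steps goes back to Smale's topological complexity [11].

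The closest result to Theorem 3.5 is Grigoriev's [12]: a point can be located among $N$ sign patterns with $O(\log N)$ sign tests on products of the given polynomials. A sign test is discontinuous. Our circuits are continuous and have no division, so they cannot perform one. Theorem 3.6 also uses products as tests, together with cover-free families [13–15].

That generic biases let at most $d$ neurons vanish simultaneously is well known; see [16]. Our lower bounds use the multivariate Remez inequality [17] and a standard form of propagation of smallness (compare [18]). To our knowledge, the threshold $t=d$ and the connection with cover-free families are new.

## 3 Hybrid EUGen Networks

Let $\Omega=[-1,1]^d$. We consider EUGen layers with real trainable projections and identity $\Phi$. As in the distillation procedure of [1, Appendix B.2], the matrix applied to the features is free. The features of an order-$k$ layer with input $v$ are products of at most $k$ linear forms in $(v,\|v\|_2)$. With unrestricted width, these layers therefore compute exactly the polynomial maps of degree at most $k$ in $(v,\|v\|_2)$. The following model covers all ways of combining them with ReLU neurons.

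**Hybrid circuits.** A circuit with $t$ gates computes $g_1,\dots,g_t$ in order. Each gate has one of the forms
$$g_a=\mathrm{ReLU}\big(P_a(x,g_1,\dots,g_{a-1})\big)\qquad\text{or}\qquad g_a=\big\|P_a(x,g_1,\dots,g_{a-1})\big\|_2,$$
where $P_a$ is a real polynomial in the first case and a vector of real polynomials in the second. The output is a vector of polynomials $Q(x,g_1,\dots,g_t)$.

Give each $x_i$ weight $1$, and give $g_a$ the weighted degree of $P_a$ (or $1$ if $P_a$ is constant). The *degree* of the circuit is the largest weighted degree among $P_1,\dots,P_t,Q$. A stack of EUGen layers of orders $k_1,\dots,k_r\ge1$, with ReLU neurons between them, has degree at most $k_1\cdots k_r$.

For a target $F$, let $\mathcal E^{\rm ReLU}_t(k)$ be the infimum of $\sup_{x\in\Omega}\|F(x)-Q\|_\infty$ over circuits of degree at most $k$ with at most $t$ gates, all of ReLU type. Define $\mathcal E^{\rm norm}_t(k)$ likewise with norm gates. Since $\mathrm{ReLU}(P)=(P+|P|)/2$, norm gates can simulate ReLU gates. Thus $\mathcal E^{\rm norm}_t\le\mathcal E^{\rm ReLU}_t$, and lower bounds on $\mathcal E^{\rm norm}_t$ also cover mixed circuits.

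**Targets.** A *ReLU layer* is a map $F(x)=(\mathrm{ReLU}(z_j(x)))_{j\le l}$ with $z_j(x)=w_j^\top x+b_j$ and $w_j\ne0$. Write $H_j=\{z_j=0\}$, and let $N$ be the number of affine pieces of $F$ on the interior of $\Omega$. A *vertex* is the common point of $d$ hyperplanes $H_j$ with linearly independent normals. The layer is *generic* if

1. no $d+1$ of the $H_j$ have a common point, and
2. every intersection of hyperplanes $H_j$ that meets $\Omega$ also meets its interior.

For any weights, almost every bias vector gives a generic layer (Appendix A.1).

> **Theorem 3.1 (Optimal rates for hybrids).** Let $d\ge2$, and let $F$ be a generic ReLU layer with a vertex in the interior of $\Omega$. There are constants $c,C>0$ depending on $F$, and an absolute constant $C_0$, such that the following hold for $k\ge1$.
>
> (a) If $t=0$, both errors lie between $c/k$ and $C/k$.
>
> (b) If $1\le t<d$, then
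> $$ck^{-C}\le\mathcal E_t^{\rm ReLU}(k)\le C/k,\qquad ce^{-C\sqrt k}\le\mathcal E_t^{\rm norm}(k)\le Ce^{-c\sqrt k}.$$
>
> (c) If $t\ge d$, both errors are at most $Ce^{-ck}$. If also $t<\log_2N$, both are at least $ce^{-Ck}$.
>
> (d) If $t\ge C_0(\log N+d\log d)$, both errors vanish for all sufficiently large $k$.

The upper bound in (c) extends to deep targets. A *ReLU network* has pre-activations
$$z_j=A_j\big(x,\mathrm{ReLU}(z_1),\dots,\mathrm{ReLU}(z_{j-1})\big),\qquad j=1,\dots,l,$$
and output $A_{\rm out}(x,\mathrm{ReLU}(z_1),\dots,\mathrm{ReLU}(z_l))$, where all the maps $A$ are affine. Its *multiplicity* is
$$\mu=\max_{x\in\Omega}\#\{j:z_j(x)=0\}.$$
We assume $\mu\ge1$, since otherwise the network is affine on $\Omega$.

> **Theorem 3.2 (A few ReLUs give exponential convergence).** For every ReLU network of multiplicity $\mu$ there are $c,C>0$ such that $\mathcal E^{\rm ReLU}_\mu(k)\le Ce^{-ck}$ for all $k\ge1$. For any architecture and weights, $\mu\le d$ for almost every choice of biases. If the target has one hidden layer, the $\mu$ gates can be placed in one layer.

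> **Theorem 3.3 (One norm gives root-exponential convergence).** For every ReLU layer there are $c,C>0$ such that $\mathcal E^{\rm norm}_1(k)\le Ce^{-c\sqrt k}$ for all $k\ge1$.

> **Theorem 3.4 (Lower bounds).** For every ReLU layer there are $c,C>0$ such that the following hold for $k\ge1$.
>
> (i) If there is an interior vertex and $t<d$, then $\mathcal E^{\rm ReLU}_t(k)\ge ck^{-C}$.
>
> (ii) If there is an interior vertex and $t<d$, then $\mathcal E^{\rm norm}_t(k)\ge ce^{-C\sqrt k}$.
>
> (iii) If $2^t<N$, then $\mathcal E^{\rm norm}_t(k)\ge ce^{-Ck}$.

> **Theorem 3.5 (Exact representation).** Suppose that a ReLU network has multiplicity $\mu$ and that $(\operatorname{sign}z_j(x))_j\in\{-1,0,1\}^l$ takes $N_0$ values on $\Omega$. Then a hybrid circuit with $O(\log N_0+\mu\log2\mu)$ ReLU gates computes the network exactly on $\Omega$. The implied constant is absolute. If the target has one hidden layer, the gates can be placed in two layers.

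The idea behind Theorem 3.2 is that a polynomial can determine the sign of a pre-activation that is not close to zero, with exponentially small error. So at each input only about $\mu$ neurons need a gate. The difficulty is that these neurons change with the input, and a continuous assignment of gates is unreliable while it changes. We give gate $a$ to the $a$-th neuron whose pre-activation is smaller in absolute value than a threshold that grows with $a$. A counting argument shows that each nearly vanishing neuron is then served reliably by some gate, in an order compatible with the network.

The lower bounds compare the $2^t$ sheets of a circuit with the $2^d$ pieces that meet at a vertex. The shortage of sheets forces the circuit to spend degree at many scales around the vertex.

**Remark I:** An EUGen layer takes the norm of its *whole* input. To realize a norm gate, feed it $(\delta x,\delta g_1,\dots,\delta g_{a-1},P_a)$. It recovers $x$ and the earlier gates by rescaling, and the norm tends uniformly to $\|P_a\|_2$ as $\delta\to0$. The polynomials constructed for Theorems 3.2 and 3.3 are affine in the gates, so the degree changes by at most a constant factor. Hence two EUGen layers attain the root-exponential rate, and $d+1$ layers attain the exponential rate for generic targets, with no ReLU neuron.

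**Remark II:** The main experiments in [1] use layers of order at most two. A stack of $r$ such layers has degree at most $2^r$, and it computes any polynomial map of that degree if it is wide enough. For a target as in Theorem 3.1, a hybrid with $t$ ReLU gates therefore needs $\Theta(\log\frac1\varepsilon)$ layers to reach error $\varepsilon$ if $t<d$. It needs $\Theta(\log\log\frac1\varepsilon)$ layers if $d\le t<\log_2N$.

### 3.1 One ReLU Layer and Group Testing

Sets $S_1,\dots,S_t\subseteq[l]$ are *$r$-disjunct* if, for every $j\in[l]$ and every $Z\subseteq[l]\setminus\{j\}$ with $|Z|\le r$, some $S_i$ contains $j$ and avoids $Z$. Let $\mathrm{CF}(r,l)$ be the least possible $t$. These are the designs of nonadaptive group testing, and they are dual to cover-free families.

A circuit has *one ReLU layer* if all its gates are ReLU gates whose arguments are polynomials in $x$ alone.

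> **Theorem 3.6 (Exact representation with one ReLU layer).** Let $F$ be a generic ReLU layer with $l\ge d\ge3$ in which every $d$ hyperplanes meet at a vertex in the interior of $\Omega$. The least number $t_1$ of gates in a circuit with one ReLU layer that computes $F$ exactly on $\Omega$ satisfies
> $$\mathrm{CF}(d-1,l)\le t_1\le\mathrm{CF}(2d-1,l)+O(d\log l).$$
> In particular, $t_1=l$ if $l\le d(d+1)/2$. If $l\ge d^2$, then
> $$\Omega\!\left(\frac{d^2\log l}{\log d}\right)\le t_1\le O(d^2\log l),$$
> whereas the least number of gates with two or more ReLU layers is $\Theta(d\log l)$. The implied constants are absolute.

## 4 Conclusion

The two devices of [1] improve polynomial approximation in different ways. For a generic ReLU layer with an interior vertex, one norm already gives a root-exponential rate, while $d-1$ ReLU neurons leave the rate polynomial. With $d$ gates of either kind the rate is exponential. Further gates can change only the constants in that rate until their number reaches $\log_2N$.

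## Appendix A. Proofs

Constants $c,C$ may change from line to line. They never depend on $k$ or on the approximating circuit.

### A.1 Proof of Theorem 3.1

We deduce the theorem from Theorems 3.2–3.5, whose proofs do not use it.

Jackson's theorem approximates a Lipschitz function on a cube to within $O(1/k)$ by a polynomial of degree $k$. This gives the bounds $C/k$. For the lower bound in (a), restrict one output to a segment that crosses its hyperplane and apply Bernstein's bound for $|x|$ [2]. The remaining claims in (b) and (c) follow from Theorems 3.2–3.4, because genericity gives $\mu\le d$.

For (d), by Theorem 3.5 it suffices to show $N_0\le N^2$. Take $x\in\Omega$ and put $I=\{j:z_j(x)=0\}$. By genericity, we can move $x$ slightly within $\bigcap_{j\in I}H_j$ into the interior of $\Omega$ without changing its sign vector. Choose a direction $v$ parallel to no $H_j$. For small $\delta>0$, the points $x\pm\delta v$ lie in pieces whose sign vectors differ exactly on $I$ and agree with that of $x$ elsewhere. This pair of pieces determines the sign vector of $x$. ∎

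We also verify that almost all biases are generic. For $I\subseteq[l]$, let $W_I$ have rows $w_j$, $j\in I$. If $|I|=d+1$, the hyperplanes have a common point only when $b_I$ lies in the proper subspace $W_I\mathbb R^d$. For any nonempty $I$, their intersection meets $\Omega$ but misses its interior only when $b_I$ lies on the relative boundary of the polytope $-W_I\Omega$. Both sets are null.

### A.2 Proof of Theorem 3.2

**Generic multiplicity.** Fix a set $I$ of $d+1$ neurons and fix the biases outside $I$. If all $z_j$ with $j\in I$ vanish at $x$, then $b_I$ is determined by $x$: run the network with the outputs of these neurons set to zero, and read off the biases that make their pre-activations vanish. Thus $b_I$ lies in a Lipschitz image of $\Omega$, which is null in $\mathbb R^{d+1}$. By Fubini's theorem, $\mu\le d$ for almost all biases.

**A margin.** Every $x^\circ\in\Omega$ has a neighborhood on which each nonzero $z_j(x^\circ)$ keeps its sign and at least half its magnitude. A finite subcover gives $\gamma>0$ with the following property.

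(M) For every $x\in\Omega$ there is $x^\circ\in\Omega$ such that, whenever $z_j(x^\circ)\ne0$, the value $z_j(x)$ has the same sign and $|z_j(x)|>\gamma$.

In particular, at most $\mu$ pre-activations lie in $[-\gamma,\gamma]$ at any point. Put $h=\gamma/(4\mu+1)$, and let $\bar z_j$ be $z_j$ clipped to $[-\gamma,\gamma]$.

Call a pair $(X,Y)$ of subsets of $\Omega$ *separated* if for all $x\in X$ and $x'\in Y$ there is $j$ with $|\bar z_j(x)-\bar z_j(x')|\ge h$. A *switch* for $(X,Y)$ is any function $\Omega\to[0,1]$ equal to $1$ on $X$ and to $0$ on $Y$. It need not be continuous.

**Assigning gates to neurons.** Suppressing $x$, write $n_j(\theta)=\#\{i\le j:|z_i|\le\theta\}$. For $1\le a\le\mu$ and $r\in\{0,1,2\}$, define
$$U^r_{a,j}=\Big\{x\in\Omega:\ |z_j|\le(4a-1-r)h,\quad n_j\big((4a-1-r)h\big)=n_j\big((4a-1+r)h\big)=a\Big\}.$$
Then $U^2_{a,j}\subseteq U^1_{a,j}\subseteq U^0_{a,j}$. On $U^0_{a,j}$, the index $j$ is the $a$-th one with $|z_j|\le(4a-1)h$. So for fixed $a$ the sets $U^0_{a,j}$ are pairwise disjoint.

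For $r=1,2$, the pair $(U^r_{a,j},\,\Omega\setminus U^{r-1}_{a,j})$ is separated. Indeed, let $x\in U^r_{a,j}$, and suppose that all clipped values at $x'$ differ from those at $x$ by less than $h$. The $a$ indices counted at $x$ satisfy $|z_i(x')|<(4a-r)h$. The other indices $i\le j$ satisfy $|z_i(x')|>(4a-2+r)h$, because $(4a-1+r)h\le\gamma$. Hence $x'\in U^{r-1}_{a,j}$.

**Lemma A.1.** *Let $0\le a\le\mu$ and suppose that $n_j((4a+1)h)\le a$ at $x$. Then either $|z_j|>h$, or $x\in U^2_{e,j}$ for some $1\le e\le a$.*

*Proof.* Suppose $|z_j|\le h$. Let $e\ge0$ be the least integer with $n_j((4e+1)h)\le e$. Then $e\le a$, and $e\ge1$ because $n_j(h)\ge1$. By minimality, $n_j((4e-3)h)\ge e$. Both counts therefore equal $e$, so $x\in U^2_{e,j}$. ∎

**The circuit.** Take arbitrary switches for the following separated pairs:

- $\alpha_{a,j}$ for $(U^1_{a,j},\,\Omega\setminus U^0_{a,j})$;
- $\beta_{a,j}$ for $(U^2_{a,j},\,\Omega\setminus U^1_{a,j})$;
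- $\beta_j^\pm$ for $(\{\pm z_j\ge h\},\{\pm z_j\le0\})$.

We make passes $a=0,1,\dots,\mu$ through the network. A pass with $a\ge1$ begins by computing one gate,
$$g_a=\mathrm{ReLU}\Big(\sum_j\alpha_{a,j}\,z_j^{(a-1)}\Big).\tag{1}$$
Every pass then computes, for $j=1,\dots,l$,
$$\begin{aligned}z_j^{(a)}&=A_j\big(x,y_1^{(a)},\dots,y_{j-1}^{(a)}\big),\\ y_j^{(a)}&=\beta_j^+z_j^{(a)}+(1-\beta_j^+)(1-\beta_j^-)\sum_{e=1}^{a}\beta_{e,j}\prod_{1\le e'<e}(1-\beta_{e',j})\;g_e.\end{aligned}\tag{2}$$
The output is $A_{\rm out}(x,y^{(\mu)})$.

**Lemma A.2.** *For every choice of switches, this output equals the target on $\Omega$.*

*Proof.* Fix $x$. We prove two statements by induction on $a$.

(I$_a$) If $a\ge1$ and $x\in U^1_{a,j}$, then $g_a=\mathrm{ReLU}(z_j)$.

(II$_a$) If $n_j((4a+1)h)\le a$, then $y_i^{(a)}=\mathrm{ReLU}(z_i)$ for all $i\le j$.

For (I$_a$), we have $\alpha_{a,j}=1$, and all other $\alpha_{a,j'}$ vanish because the sets $U^0_{a,j'}$ are disjoint. Moreover,
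$$n_{j-1}((4a-3)h)\le n_{j-1}((4a-2)h)=a-1.$$
By (II$_{a-1}$), all neurons before $j$ are correct in pass $a-1$. Hence $z_j^{(a-1)}=z_j$, and (1) gives the claim.

For (II$_a$), use induction on $i\le j$, so that $z_i^{(a)}=z_i$. Formula (2) is a weighted sum of the candidates $z_i,0,g_1,\dots,g_a$, whose switches are $\beta_i^+,\beta_i^-,\beta_{1,i},\dots,\beta_{a,i}$. The weight of a candidate is its switch times the product of the complements of the preceding switches.

Since $n_i\le n_j$, Lemma A.1 shows that one of these switches equals $1$. The weights therefore sum to $1$. Every candidate with a nonzero switch equals $\mathrm{ReLU}(z_i)$. For the first two candidates this follows from the sign of $z_i$, and for $g_e$ it is (I$_e$). This proves (II$_a$).

Finally, $n_l((4\mu+1)h)=n_l(\gamma)\le\mu$. By (II$_\mu$), every neuron is correct in the last pass. ∎

**Polynomial switches.** The $z_j$ are Lipschitz, so a separated pair $(X,Y)$ has disjoint closures. By the Weierstrass theorem there is a polynomial $p:\Omega\to[0,1]$ with $p\ge3/4$ on $X$ and $p\le1/4$ on $Y$. The usual majority amplification
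$$p_n=\sum_{i>n/2}\binom ni p^i(1-p)^{n-i}$$
has degree $O(n)$ and values in $[0,1]$. By Hoeffding's inequality it is within $e^{-n/8}$ of a switch, namely the function obtained by resetting it to $1$ on $X$ and $0$ on $Y$.

Use these polynomials in (1)–(2). The output is a Lipschitz function of the finitely many switch values in $[0,1]$, uniformly in $x\in\Omega$. By Lemma A.2 the error is at most $Ce^{-n/8}$. The formulas do not depend on $n$, so the circuit has degree $O(n)$. It has $\mu$ gates.

If the target has one hidden layer, then $z_j^{(a)}=z_j$ for all $a$, and the argument of (1) is a polynomial in $x$ alone. ∎

### A.3 Proof of Theorem 3.3

Newman [3] constructed, for $n\ge5$, a rational function $r_n$ with numerator and denominator of degree at most $n+1$ such that $\big||u|-r_n(u)\big|\le3e^{-\sqrt n}$ on $[-1,1]$. In lowest terms, its denominator can be taken positive on that interval.

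Let $B=\max_{j}\max_\Omega|z_j|$. Approximate $\mathrm{ReLU}(z_j)$ by $\frac12(z_j+Br_n(z_j/B))$, and write these $l$ functions over a common denominator as $Q_j/P$. Here $P>0$ on $\Omega$, and all degrees are $O(ln)$.

Use the single gate $g=\|(\lambda P,1)\|_2$. As $\lambda\to\infty$,
$$2\lambda(g-\lambda P)=\frac{2\lambda}{\sqrt{\lambda^2P^2+1}+\lambda P}\longrightarrow\frac1P$$
uniformly on $\Omega$. For large $\lambda$, the outputs $2\lambda(g-\lambda P)Q_j$ thus have error at most $2Be^{-\sqrt n}$. Their degree is $O(ln)$, independently of $\lambda$. ∎

### A.4 Proof of Theorem 3.4

Write $\|\varphi\|_r$ for the maximum of $|\varphi|$ on the complex polydisc $\{|u_i|\le r\text{ for all }i\}$. We use the Remez inequality in the following form. For every $\eta>0$ there is $A=A(d,\eta)\ge2$ such that
$$\|p\|_1\le A^n\sup_E|p|\tag{3}$$
for every polynomial $p$ of degree at most $n$ and every $E\subseteq[-1,1]^d$ of measure at least $\eta$. The bound on the real cube is the theorem of [17]. Chebyshev's growth bound in each variable extends it to the polydisc.

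**Lemma A.3.** *With $E$ and $A$ as above, put $R=A^2$ and $B=9A^2$. Every entire function $\varphi$ satisfies*
$$\|\varphi\|_1^2\le B\,\sup_E|\varphi|\;\|\varphi\|_R.$$

*Proof.* Let $\delta=\sup_E|\varphi|$. By Cauchy's estimate, the homogeneous part of degree $i$ is at most $R^{-i}\|\varphi\|_R$ on the unit polydisc. The Taylor polynomial of degree $n$ therefore has error at most $R^{-n}\|\varphi\|_R$ there. Applying (3) to it gives
$$\|\varphi\|_1\le A^n\delta+2A^{-n}\|\varphi\|_R.$$
If $\delta=0$, let $n\to\infty$. Otherwise choose $n\ge0$ with $A^n\le(\|\varphi\|_R/\delta)^{1/2}<A^{n+1}$. ∎

**Lemma A.4.** *Let $y(x)$ be a scalar output of a circuit of degree at most $k$ with $t$ gates. There is a polynomial $G(x,Y)$, monic of degree $2^t$ in $Y$ and of degree at most $2^tk$ in $x$, such that $G(x,y(x))=0$ for all real $x$.*

*Proof.* We may assume that all gates are norms. Then $g_a^2$ is a polynomial in $x,g_1,\dots,g_{a-1}$ whose weighted degree is at most twice the weight of $g_a$. These relations reduce any polynomial to one that is multilinear in the gates, without raising its weighted degree.

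For $I\subseteq[t]$, let $g^I=\prod_{a\in I}g_a$ and let $\omega(I)$ be its weight. We obtain
$$y\,g^I=\sum_JM_{IJ}(x)\,g^J,\qquad\deg M_{IJ}\le k+\omega(I)-\omega(J).$$
The vector $(g^I)_I$ is nonzero because $g^\emptyset=1$, so $y(x)$ is an eigenvalue of $M(x)$. Take $G=\det(Y\cdot\mathrm{Id}-M(x))$. The terms $\omega$ cancel along each permutation in the determinant, which gives the degree bound. ∎

**Reduction to a corner.** Suppose that $H_1,\dots,H_d$ meet at an interior vertex. For small $\kappa>0$ there is an affine map $u\mapsto x(u)$ from $[-1,1]^d$ into $\Omega$ with $z_i(x(u))=\kappa u_i$ for $i\le d$. Then
$$f(u):=\sum_{i=1}^d|u_i|=\sum_{i=1}^d\Big(\frac2\kappa F_i(x(u))-u_i\Big).$$
An approximation of $F$ thus gives one of $f$, with no more gates, no greater degree, and error larger by at most a constant factor. For (i) and (ii), let $y(u)$ be such a circuit, with $|y-f|\le\varepsilon$ on $[-1,1]^d$ and $\varepsilon>0$. On the orthant with sign vector $s\in\{\pm1\}^d$ we have $f(u)=s\cdot u$.

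**Proof of (i).** Replacing each ReLU gate by either its argument or zero gives at most $2^t$ polynomials of degree at most $k$. Call them *branches*. At each point, $y$ equals one of them.

Take $A,R,B$ for $\eta=2^{-d}$. We may assume $\varepsilon\le(2B)^{-2}$. Consider the scales $r=1,R^{-1},R^{-2},\dots$ that are at least $\sqrt\varepsilon$. If there are $J$ of them, then $R^{-J}<\sqrt\varepsilon$.

For each scale $r$ and each $s$, some branch $p$ satisfies $|p-s\cdot u|\le\varepsilon$ on a subset of $[-r,r]^d$ of measure at least $2^{-d}r^d$. Since $2^t<2^d$, two different sign vectors $s,s'$ share a branch $p$ at this scale. One triple $(p,s,s')$ therefore occurs on a set $\mathcal S$ of at least $J/8^d$ scales.

Let $r_0=\min\mathcal S$. Since $\|(s-s')\cdot u\|_{r_0}\ge2r_0$, one of the polynomials $p-s\cdot u$ and $p-s'\cdot u$, call it $\varphi$, has $\|\varphi\|_{r_0}\ge\sqrt\varepsilon$. Put
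$$X(r)=\frac{\|\varphi\|_r}{B\varepsilon}.$$
This function is nondecreasing, and $X(r_0)\ge2$. For every $r\in\mathcal S$, rescaled versions of Lemma A.3 and (3) give
$$X(r)^2\le X(Rr),\qquad X(r)\le A^k.$$
So $X$ is at least squared from each scale of $\mathcal S$ to the next, and $2^{|\mathcal S|-1}\le k\log_2A$. It follows that $J\le C\log(2k)$ and $\varepsilon>R^{-2J}\ge(2k)^{-C}$. ∎

**Proof of (ii).** By Lemma A.4, it suffices to prove the following statement and apply it with $K=2^tk$.

**Lemma A.5 (Newman's bound for algebraic functions).** *Let $G(u,Y)$ be a nonzero polynomial of degree $D<2^d$ in $Y$ and of degree at most $K$ in $u$, where $K\ge1$. Suppose that for every $u\in[-1,1]^d$, the polynomial $G(u,\cdot)$ has a root within $\varepsilon$ of $\sum_i|u_i|$. Then $\varepsilon\ge e^{-C\sqrt K}$, where $C$ depends only on $d$.*

*Proof.* Assume $\varepsilon\le1$. Let $\Gamma(u)$ be the largest modulus of a coefficient of $G(u,\cdot)$, and put $V_s(u)=G(u,s\cdot u)$. Then
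$$|V_s|\le C\,\Gamma\ \text{ on the unit polydisc},\qquad|V_s|\le C\varepsilon\,\Gamma\ \text{ on the orthant $s$ of }[-1,1]^d.\tag{4}$$
The second bound follows by comparing $G(u,s\cdot u)$ with the value zero at the nearby root.

*Step 1: choosing a torus.* For $\tau\in\mathbb R^d$, let
$$\psi(\tau)=\log\max\{\Gamma(u):|u_i|=e^{\tau_i}\text{ for all }i\}.$$
This function is finite. It is convex by Hadamard's three-circle theorem in several variables. In each coordinate it is nondecreasing with slope at most $K$.

Take $R$ from Lemma A.3 for $E=[-1,1]^d$. Set $\rho=\pi R$, $L=d\rho$ and $T=\rho\sqrt K$. Consider the box
$$\mathcal B=\prod_{i=1}^d[-2iT,\,-(2i-1)T]$$
and the nonnegative second differences
$$\Delta_i(\tau)=\psi(\tau+Le_i)+\psi(\tau-Le_i)-2\psi(\tau).$$
The first difference $\psi(\tau+Le_i)-\psi(\tau)$ lies in $[0,LK]$. The integral of $\Delta_i$ over any interval in the $i$-th coordinate telescopes, and so it is at most $L^2K$. Averaging over $\mathcal B$ gives a point $\tau^*\in\mathcal B$ with $\sum_i\Delta_i(\tau^*)\le CK/T$.

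Let $\lambda$ be a subgradient of $\psi$ at $\tau^*$. The function $v\mapsto\psi(\tau^*+v)-\psi(\tau^*)-\lambda\cdot v$ is convex and nonnegative, and its values at $\pm Le_i$ sum to $\Delta_i(\tau^*)$. The convex hull of the points $\pm Le_i$ contains $[-\rho,\rho]^d$. Hence
$$\psi(\tau^*+v)\le\psi(\tau^*)+\lambda\cdot v+CK/T\qquad\text{for }\|v\|_\infty\le\rho.\tag{5}$$

*Step 2: from each orthant to the whole torus.* For each $s$, define the entire function
$$\varphi_s(w)=e^{-\psi(\tau^*)-\lambda\cdot w}\,V_s\big(s_1e^{\tau_1^*+w_1},\dots,s_de^{\tau_d^*+w_d}\big).$$
If all $|w_i|\le\rho$, the argument of $V_s$ lies in the unit polydisc, because $\tau_i^*\le-T\le-\rho$. By (4) and (5),
$$\|\varphi_s\|_\rho\le Ce^{CK/T},\qquad\sup_{[-\pi,\pi]^d}|\varphi_s|\le C\varepsilon e^{CK/T}.$$
Lemma A.3, rescaled by $\pi$, gives $\|\varphi_s\|_\pi\le C\sqrt\varepsilon\,e^{CK/T}$. Taking $w$ purely imaginary, we obtain
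$$|V_s(u)|\le C\sqrt\varepsilon\,e^{CK/T}e^{\psi(\tau^*)}\tag{6}$$
for every $s$ and every $u$ on the torus $|u_i|=e^{\tau_i^*}$.

*Step 3: interpolation.* On this torus, $|u_{i+1}|\le e^{-T}|u_i|\le|u_i|/3$. If $s$ and $s'$ first differ at coordinate $i$, then
$$|s\cdot u-s'\cdot u|\ge|u_i|\ge e^{-2dT}.$$
The $2^d$ numbers $s\cdot u$ are also bounded by $d$. Since $D<2^d$, Lagrange interpolation recovers $G(u,\cdot)$ from its values at $D+1$ of them, and
$$\Gamma(u)\le Ce^{2dDT}\max_s|V_s(u)|.$$
Maximize over the torus and use (6). This gives $1\le C\sqrt\varepsilon\,e^{2dDT+CK/T}$, and the exponent is $O(\sqrt K)$. ∎

**Proof of (iii).** Choose a linear functional of the outputs under which the $N$ pieces of $F$ become distinct scalar affine functions $L_1,\dots,L_N$. Suppose that a circuit approximates the resulting function to within $\varepsilon\le1$. Take $G$ from Lemma A.4, define $\Gamma$ as above, and let $\Gamma^*=\max_\Omega\Gamma\ge1$.

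The polynomial $G(x,L_i(x))$ has degree $O(k)$ and is at most $C\varepsilon\Gamma^*$ in modulus on the $i$-th piece. By (3), it is at most $C^k\varepsilon\Gamma^*$ on $\Omega$.

Fix a closed ball in $\Omega$ on which no two of the $L_i$ agree at any point. Since $2^t<N$, interpolation gives $\Gamma\le C^k\varepsilon\Gamma^*$ on this ball. Applying (3) to each coefficient of $G$ yields $\Gamma^*\le C^k\varepsilon\Gamma^*$. Thus $\varepsilon\ge C^{-k}$. ∎

### A.5 Proof of Theorem 3.5

We keep the notation of Appendix A.2. The following lemma supplies exact switches.

**Lemma A.6.** *There is one layer of $O(\log N_0+\mu\log2\mu)$ ReLU gates such that every separated pair has a switch that is a polynomial in these gates.*

*Proof.* We encode the position of $x$ by an error-correcting code of length $m$, to be chosen below.

*Step 1: the code.* For $\nu=1,\dots,m$, define the threshold set
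$$\Theta_\nu=\tfrac h2\big(\mathbb Z+\tfrac\nu m\big)\cap(-\gamma,\gamma).$$
These sets are pairwise disjoint, and each has at most $16\mu+5$ elements. Let
$$q_\nu(x)=\big(\mathbf 1[z_j(x)>\theta]\big)_{j\le l,\ \theta\in\Theta_\nu}.$$
If $x$ and $x'$ lie on opposite sides of a separated pair, then $q_\nu(x)\ne q_\nu(x')$ for every $\nu$. This is because each open subinterval of $(-\gamma,\gamma)$ of length at least $h$ meets every $\Theta_\nu$.

By (M), the tuple $(q_\nu(x))_\nu$ is determined by the sign vector of $x^\circ$ and by the positions of at most $\mu$ numbers among the thresholds. It therefore takes at most $K=N_0(22\mu m)^\mu$ values.

Assign an independent fair bit to each pair $(\nu,q)$, and let $\chi_\nu(x)$ be the bit assigned to $(\nu,q_\nu(x))$. For two tuples that differ in every component, the Hamming distance of their codewords $\chi$ is $\mathrm{Bin}(m,\frac12)$. It is at most $m/4$ with probability at most $e^{-m/8}$.

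Some $m=O(\log N_0+\mu\log2\mu)$ satisfies $m\ge8\mu$ and $K^2e^{-m/8}<1$. By the union bound, we can fix the bits so that points on opposite sides of any separated pair have codewords at distance greater than $2\mu$.

*Step 2: computing the code with few erasures.* Choose $\delta>0$ so that the $\delta$-neighborhoods of all thresholds are pairwise disjoint and lie in $(-\gamma,\gamma)$. Let $\Omega_\nu$ be the compact set of $x\in\Omega$ at which every $z_j(x)$ has distance at least $\delta$ from $\Theta_\nu$.

The function $\chi_\nu$ is locally constant on $\Omega_\nu$. So there is a polynomial $P_\nu$ that, on $\Omega_\nu$, is at least $1$ where $\chi_\nu=1$ and at most $0$ where $\chi_\nu=0$. Two gates compute
$$\xi_\nu=\mathrm{ReLU}(P_\nu)-\mathrm{ReLU}(P_\nu-1)\in[0,1],$$
which equals $\chi_\nu$ on $\Omega_\nu$.

At any $x$, at most $\mu$ pre-activations lie in $(-\gamma,\gamma)$, and each excludes $x$ from at most one $\Omega_\nu$. Hence $\xi(x)$ and $\chi(x)$ lie in a common face $\mathcal F_x$ of $[0,1]^m$ of dimension at most $\mu$.

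*Step 3: decoding.* Let $(X,Y)$ be separated. For $x\in X$ and $x'\in Y$, the faces $\mathcal F_x$ and $\mathcal F_{x'}$ have no common vertex, since the codewords are more than $2\mu$ apart.

Let $\Pi$ be the multilinear polynomial equal to $1$ at the vertices of the faces $\mathcal F_x$, $x\in X$, and to $0$ at all other vertices of $[0,1]^m$. It maps the cube into $[0,1]$. It is identically $1$ on $\mathcal F_x$ for $x\in X$, and identically $0$ on $\mathcal F_{x'}$ for $x'\in Y$. So $\Pi(\xi)$ is a switch. ∎

Insert these switches into (1)–(2). By Lemma A.2 the circuit is exact, and it has $2m+\mu$ gates. If the target has one hidden layer, the gates (1) depend only on $x$ and $\xi$, so they form a second layer. ∎

### A.6 Proof of Theorem 3.6

**Lower bound.** Suppose that $F_j=Q_j(x,g)$ on $\Omega$, where $g_i=\mathrm{ReLU}(P_i(x))$ for $i\le t$. Let
$$S_i=\{j:z_j\text{ divides }P_i\}.$$
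We show that these sets are $(d-1)$-disjunct.

Fix $j$ and a direction $v$ with $w_j^\top v=1$. For an interior point $x\in H_j$, define the jump of the derivative by
$$\mathcal J(f)=\lim_{\tau\downarrow0}\frac{f(x+\tau v)+f(x-\tau v)-2f(x)}\tau.$$
Then $\mathcal J(F_j)=1$, and $\mathcal J(g_i)=|(P_i/z_j)(x)|$ if $j\in S_i$. On a dense subset of $H_j$, all $P_i$ with $j\notin S_i$ are nonzero, and these gates have no jump there. Since the gates are Lipschitz, a first-order Taylor expansion of $Q_j$ gives, on this subset,
$$1=\sum_{i:\,j\in S_i}\frac{\partial Q_j}{\partial g_i}\big(x,g(x)\big)\,\big|(P_i/z_j)(x)\big|.$$
By continuity, this identity holds at every point of $H_j$ in the interior of $\Omega$.

Let $Z$ be a set of $d-1$ other indices, and evaluate the identity at the vertex determined by $Z\cup\{j\}$. There is some $i$ with $j\in S_i$ such that $P_i/z_j$ is nonzero at this vertex. The forms $z_{j'}$ with $j'\in Z$ vanish there and are not proportional to $z_j$, so none of them divides $P_i$. Thus $S_i\cap Z=\emptyset$, and $t\ge\mathrm{CF}(d-1,l)$.

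**Upper bound.** The hyperplanes are in general position and all vertices are interior, so $N=\sum_{i\le d}\binom li$. Since $N_0\le N^2$, Lemma A.6 provides the switches $\beta_j^\pm$ with $O(d\log l)$ gates in one layer.

Put $\beta_j^0=1-\beta_j^+-\beta_j^-$. For $\sigma\in\{-,0,+\}^l$, let $u_\sigma=\prod_j\beta_j^{\sigma_j}$. These functions sum to $1$. If $u_\sigma(x)\ne0$, then $z_j(x)$ has sign $\sigma_j$ whenever $\sigma_j\ne0$, and $|z_j(x)|<h$ whenever $\sigma_j=0$. In particular, only patterns with at most $d$ zeros contribute.

Take a $(2d-1)$-disjunct family $(S_i)$. Add to the same layer the gates $\mathrm{ReLU}(p_i)$, where $p_i=\prod_{j\in S_i}z_j$. This makes each $|p_i|$ available. It suffices to express every $u_\sigma|z_j|$ as a polynomial in $x$ and the gates.

If $\sigma_j\ne0$, then $u_\sigma|z_j|=\sigma_ju_\sigma z_j$. Otherwise, let $Z$ be the set of the at most $d-1$ other zeros of $\sigma$, and let
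$$I=\{i:j\in S_i,\ S_i\cap Z=\emptyset\}.$$
At any complex point at most $d$ of the forms $z_{j'}$ vanish, because they also vanish at its real part. By disjunctness, the polynomials $p_i/z_j$ with $i\in I$ therefore have no common complex zero. The Nullstellensatz gives polynomials $r_i$, which we may take real, with $\sum_{i\in I}r_ip_i/z_j=1$. Multiplying by $u_\sigma|z_j|$ yields
$$u_\sigma|z_j|=u_\sigma\sum_{i\in I}r_i\Big(\prod_{j'\in S_i\setminus\{j\}}\sigma_{j'}\Big)|p_i|,$$
which has the required form.

**Numerical consequences.** We use three known bounds on $T=\mathrm{CF}(r,l)$ for $r\ge2$:

- $T=O(r^2\log l)$, by taking random sets of density $1/(r+1)$;
- $T\ge\min\{l,\binom{r+2}2\}$, which is Bassalygo's bound (see [14]);
- $l\le r+\binom Tq$ with $q=\big\lceil(T-r)/\binom{r+1}2\big\rceil$, which is Füredi's bound [15].

The first gives $t_1=O(d^2\log l)$. Now take $r=d-1$. The second bound, together with the trivial bound $t_1\le l$, gives $t_1=l$ for $l\le d(d+1)/2$.

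For $l\ge d^2$, the second bound gives $T\ge d(d+1)/2$, so $q=\Theta(T/d^2)$. The third then gives $l\le d+(Cd^2)^q$, and hence $T=\Omega(d^2\log l/\log d)$.

Finally, for $l\ge d^2$ we have $\log N=\Theta(d\log l)$. Theorem 3.5 gives an exact circuit with $O(d\log l)$ gates in two layers. By Theorem 3.4(iii), every exact circuit, of any depth, has at least $\log_2N$ gates. ∎

## Appendix B. Limitations

We count gates and degree, and we do not restrict the widths or the coefficients of the polynomial layers. The constructions depend on the target and use skip connections. The constants in Theorem 3.2 worsen as the margin $\gamma$ shrinks, and Theorem 3.3 uses large weights with cancellation. The upper bounds therefore describe expressive power and do not give faster inference.

The lower bounds concern uniform error and gates that are ReLUs or norms. If an EUGen layer uses $\Phi=\mathrm{ReLU}$, each of its features counts as a gate.

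Three gaps remain. We do not determine the exponent in $k^{-\Theta(1)}$ for $1\le t<d$ ReLU gates. The threshold for exact representation is located only between $\log_2N$ and $O(\log N+d\log d)$. The factor $\log d$ in Theorem 3.6 is the gap between the bounds on cover-free families used above.
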